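# SUMS OF SQUARES CHARACTERIZATIONS OF CONTAINMENT OF MIXED-INTEGER SOS-CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We characterize, by sums of squares identities, when the mixed-integer points of a convex semialgebraic set lie in a reverse convex set, both sets being defined by SOS-convex polynomials. We assume that the data are rational or that the integer variables are bounded, and we need no Slater-type condition. The multipliers involve only the $k$ integer variables. Their degree is $O(k\log^2k)$, independently of the coefficients, the degrees and the number of the constraints, and of the number of continuous variables. Integrality enters through quadratic split polynomials, which depend on the data. The degree bound is optimal up to the factor $\log^2k$, even for a single convex quadratic. The case $k=0$ is the containment theorem of Jeyakumar, Lee and Lee.

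**Key words:** *set containment, SOS-convex polynomials, mixed-integer programming, Positivstellensatz, lattice-free convex sets.*

**Mathematics Subject Classification:** *14P10, 52C07, 90C11, 90C22, 90C46.*

## 1 Introduction

Optimality and infeasibility can both be expressed by saying that one set lies inside another. Dual descriptions of such containments, of which Farkas' lemma is the model, are known for polyhedral, convex and reverse convex sets [15, 21]. Jeyakumar, Lee and Lee [16, Theorem 2.3] gave an algebraic description for SOS-convex polynomials $f,g_1,\dots,g_m$. A nonempty set $K=\{g_1\le0,\dots,g_m\le0\}$ lies in $\{f>0\}$ exactly when $f+\sum_i\lambda_ig_i-\delta$ is a sum of squares for some numbers $\lambda_i\ge0$ and $\delta>0$. Their theorem needs no Slater point, and the degree of the certificate does not depend on the coefficients. For recent related work on continuous variables, see [14].

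Less is known when some variables must be integers. On a finite grid, Lasserre [19] obtained sums of squares representations with a degree bound that grows with the side lengths of the grid. Baes, Oertel and Weismantel [2] gave exact optimality conditions for mixed-integer convex programs (see also [4]). These involve a polyhedron whose freeness from mixed-integer points must be verified separately. The split inequalities
$$(a^Tz-b)(a^Tz-b-1)\ge0\qquad(a,z\in\mathbb Z^k,\ b\in\mathbb Z)$$
have been used to strengthen semidefinite relaxations [6, 22] and Boolean proof systems [13].

Our aim is to show that split inequalities suffice to extend the theorem of [16] to mixed-integer points, with a degree that is nearly linear in the number of integer variables and independent of their range. We are not aware of an earlier bound of this kind, even for linear data.

The contributions of the paper are as follows.

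(i) In Section 2, we prove that $K\cap(\mathbb Z^k\times\mathbb R^n)\subset\{f>0\}$ if and only if
$$\lambda_0(z)f(z,x)+\sum_{i=1}^m\lambda_i(z)g_i(z,x)-\tau(z)-1$$
is a sum of squares for suitable $\lambda_i$ and $\tau$ of degree $O(k\log^2k)$. Here the $\lambda_i$ are sums of squares and $\tau$ is a sum of squares times split polynomials. We assume that the data are rational or that $z$ is bounded on $K$. We deduce versions for closed containment and for bounded robust sets, and a zero duality gap result.

(ii) In Section 3, we prove the main ingredient, a Positivstellensatz for compact convex sets without integer points. The recursion follows the branching methods of Lenstra [20] and Dadush [10]. The key step shows that a suitable group of $j$ integer variables can be fixed at once, at a cost in degree that is nearly linear in $j$.

(iii) In Section 4, we show that degree $\Omega(k)$ is necessary, even for one convex quadratic. We also show that the split directions cannot be fixed in advance, and that the theorem fails for unbounded sets with arbitrary real data.

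Our degree bound is $20k\kappa_k^2$, where $\kappa_k$ is the subspace flatness constant. The estimate $O(k\log^2k)$ uses the recent preprint of Wang and Xue [27]. The earlier theorem of Reis and Rothvoss [23] gives $O(k\log^6k)$. We do not determine whether $O(k)$ suffices.

## 2 Mixed-Integer Set Containment Characterizations

We first set out notation and the results that we quote. The variables $z\in\mathbb R^k$ are those required to be integral, and $x\in\mathbb R^n$ are the continuous ones. For $K\subset\mathbb R^k\times\mathbb R^n$, put $K_{\mathbb Z}:=K\cap(\mathbb Z^k\times\mathbb R^n)$. The space of polynomials in $z$ of degree at most $N$ is $\mathbb R[z]_N$. The cones of sums of squares of degree at most $N$ in the indicated variables are $\Sigma^2_N[z]$ and $\Sigma^2_N[z,x]$.

A polynomial $f$ is *SOS-convex* if $f(v)-f(u)-\nabla f(u)^T(v-u)$ is a sum of squares in $(u,v)$; see [1]. Such polynomials are convex, and they include all affine and convex quadratic functions.

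**Lemma 2.1** ([5]). *A convex polynomial that is bounded below on a nonempty set defined by finitely many convex polynomial inequalities $g_i\le0$ attains its infimum there.*

**Lemma 2.2** ([16, Theorem 2.3]). *Let $f,g_1,\dots,g_m$ be SOS-convex of degree at most $d$. If $\{g_1\le0,\dots,g_m\le0\}$ is nonempty and $f$ is positive on it, then $f+\sum_i\lambda_ig_i-\delta$ is a sum of squares of degree at most $d$ for some $\lambda\in\mathbb R^m_+$ and $\delta>0$.*

**Definition 2.3** (Split polynomials). For $a\in\mathbb Z^k\setminus\{0\}$ and $b\in\mathbb Z$, we call
$$s_{a,b}(z):=(a^Tz-b)(a^Tz-b-1)$$
a *split polynomial* with *direction* $a$. The cone $\mathcal S_N$ consists of the finite, possibly empty, sums of products $q^2s_{a,b}$ of degree at most $N$, where $q\in\mathbb R[z]$.

Every element of $\mathcal S_N$ is nonnegative on $\mathbb Z^k$.

A *convex body* is a compact convex set with nonempty interior. A *lattice projection of rank* $j\ge1$ is a linear map $P:\mathbb R^l\to\mathbb R^j$ with $P\mathbb Z^l=\mathbb Z^j$. Equivalently, $P$ consists of the first $j$ rows of a unimodular matrix.

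For $k\ge1$, let $\kappa_k$ be the least positive integer with the following property. Whenever $1\le l\le k$ and $Q\subset\mathbb R^l$ is a convex body with $Q\cap\mathbb Z^l=\emptyset$, there is a lattice projection $P$, of some rank $j$, with
$$\operatorname{vol}_j(PQ)\le\kappa_k^{\,j}.\tag{2.1}$$
Kannan and Lovász [17] proved that $\kappa_k\le k$, and Reis and Rothvoss [23, Theorem 3] proved that $\kappa_k=O(\log^3(2k))$. Wang and Xue [27] obtain a projection with $\operatorname{vol}_j(PQ)^{1/j}\le\frac12+\sum_{i=1}^l(i!)^{-1/i}$, which gives $\kappa_k\le3(1+\ln k)$. We set
$$N_0:=0,\qquad N_k:=20k\kappa_k^2\quad(k\ge1).$$
Thus $N_k$ is nondecreasing, and $N_k\le180k(1+\ln k)^2$ by [27].

**Theorem 2.4** (Containment of a mixed-integer convex set in a reverse convex set). *Let $f_j$, $j\in J$, and $g_1,\dots,g_m$ be finitely many SOS-convex polynomials on $\mathbb R^k\times\mathbb R^n$ of degree at most $d$, where $d\ge2$. Suppose that $K:=\{g_1\le0,\dots,g_m\le0\}$ is nonempty and that one of the following holds:*

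(A) *all coefficients of the $f_j$ and $g_i$, except possibly the constant terms, are rational;*

(B) *the set $\{z:(z,x)\in K\text{ for some }x\}$ is bounded.*

*Then (i) and (ii) are equivalent:*

(i) $K_{\mathbb Z}\subset\{(z,x):f_j(z,x)>0,\ j\in J\}$;

(ii) *for each $j\in J$ there are $\lambda_0,\dots,\lambda_m\in\Sigma^2_{N_k}[z]$ and $\tau\in\mathcal S_{N_k}$ such that*
$$\lambda_0f_j+\sum_{i=1}^m\lambda_ig_i-\tau-1\in\Sigma^2_{N_k+d}[z,x].\tag{2.2}$$

The proof uses Theorem 3.1, which is proved independently in the next section.

*Proof.* [(ii) ⇒ (i)] On $K_{\mathbb Z}$ we have $g_i\le0$ and $\tau\ge0$. So (2.2) gives $\lambda_0f_j\ge1$ there, and hence $f_j>0$.

[(i) ⇒ (ii)] Fix $j$, write $g_0:=f_j$, and let $C:=\{g_0\le0,\dots,g_m\le0\}$. Then $C_{\mathbb Z}=\emptyset$. If $C=\emptyset$, apply Lemma 2.2 and divide by $\delta$. We may therefore assume that $C\ne\emptyset$, which forces $k\ge1$.

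We claim that there are a lattice projection $P:\mathbb R^k\to\mathbb R^l$ and a compact convex set $Q\subset\mathbb R^l$ such that
$$Q\cap\mathbb Z^l=\emptyset\qquad\text{and}\qquad Pz\in Q\ \text{ for all }(z,x)\in C.\tag{2.3}$$

Under (B), let $P$ be the identity and let $Q$ be the closure of the projection of $C$ to $\mathbb R^k$. If $v\in Q\cap\mathbb Z^k$, then $\|z-v\|^2$ has infimum zero on $C$. By Lemma 2.1 it is attained, contradicting $C_{\mathbb Z}=\emptyset$.

Under (A), we use a recession argument of the kind developed in [3]. Choose a minimal set $I'\subset\{0,\dots,m\}$ such that $C':=\{g_i\le0,\ i\in I'\}$ has no mixed-integer point. The recession cone of $C'$ is
$$R=\{v:\ \partial_vg_i\text{ is a nonpositive constant for every }i\in I'\}.$$
Indeed, such vectors are clearly recession directions. Conversely, let $v\neq0$ be a recession direction and let $u\in C'$. The convex polynomial $t\mapsto g_i(u+tv)$ is bounded above for $t\ge0$, so it is affine with some slope $c\le0$. Subtract from $g_i$ a linear function with slope $c$ along $v$. The result is a finite convex function that is constant on one line, and hence on every parallel line [24, Section 8]. Thus $\partial_vg_i\equiv c$.

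By (A), $R$ is a rational polyhedral cone, so it is generated by integer vectors. Suppose that an integer vector $v\in R$ has $\partial_vg_i<0$ for some $i\in I'$. By minimality, some mixed-integer point satisfies the constraints indexed by $I'\setminus\{i\}$. Adding a large integer multiple of $v$ gives a point of $C'_{\mathbb Z}$, which is impossible. Consequently $R=\{v:\partial_vg_i\equiv0,\ i\in I'\}$ is a rational subspace. So $C'=(C'\cap R^\perp)+R$, and $C'\cap R^\perp$ is compact.

Let $R_z$ be the projection of $R$ to $\mathbb R^k$. For $(z,x)\in C'$, the set $z+R_z$ contains no integer point. In particular, $R_z\ne\mathbb R^k$. Take a lattice projection $P$ with kernel $R_z$ and put $Q:=\{Pz:(z,x)\in C'\}$. This set is compact and convex, and (2.3) holds. The claim is proved.

Apply Theorem 3.1 to $Q$ and compose the resulting identity with $P$. Split polynomials remain split polynomials, so
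$$-1=\sum_\nu p_\nu(z)^2\ell_\nu(z)+\tau(z),$$
where $\deg p_\nu^2\le N_k$, $\tau\in\mathcal S_{N_k}$, and each $\ell_\nu$ is affine and positive on $C$. By Lemma 2.2, there are numbers $\lambda_{\nu i}\ge0$ with
$$\sigma_\nu:=\ell_\nu+\sum_{i=0}^m\lambda_{\nu i}g_i\in\Sigma_d^2[z,x].$$
With $\lambda_i:=\sum_\nu\lambda_{\nu i}p_\nu^2$, we obtain $\sum_{i=0}^m\lambda_ig_i-\tau-1=\sum_\nu p_\nu^2\sigma_\nu$. This is (2.2). □

When $k=0$, condition (B) is automatic, $\tau=0$, and the $\lambda_i$ are numbers. Moreover $\lambda_0>0$ because $K\ne\emptyset$. Dividing by $\lambda_0$ returns [16, Theorem 2.3].

**Remark 2.5.** By Carathéodory's theorem, $\tau$ needs at most $\binom{N_k+k}{k}$ split polynomials. Once these are listed, (2.2) is a semidefinite feasibility problem. Its size is polynomial in $m$ and $n$ for fixed $k$ and $d$, and the sum of squares in (2.2) has degree at most $d$ in $x$. The list is part of the certificate, and we make no claim about the cost of finding it.

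**Example 2.6.** Let $k=2$, $n=1$ and $u:=2z_1-3z_2$. Take $g_1=x^4+1-3u$ and $f=x^2+3u-2$. Both are negative when $u=\frac12$ and $x=0$, so $K\not\subset\{f>0\}$. Nevertheless $K_{\mathbb Z}\subset\{f>0\}$, because
$$u^2f+(1-u)^2g_1-5u(u-1)-1=(ux)^2+\big((1-u)x^2\big)^2.$$

We call a relation of the form (2.2), with $N$ in place of $N_k$, a *certificate of degree $N$* for $f_j$.

**Corollary 2.7** (Closed containment and zero duality gap). *Let $f,g_1,\dots,g_m$ satisfy the assumptions of Theorem 2.4. Then $K_{\mathbb Z}\subset\{f\ge0\}$ if and only if $f+\epsilon$ has a certificate of degree $N_k$ for every $\epsilon>0$. Moreover,*
$$\inf_{K_{\mathbb Z}}f=\sup\{\mu\in\mathbb R:\ f-\mu\text{ has a certificate of degree }N_k\}.$$

*Proof.* Changing the constant term of $f$ preserves the assumptions. So $f-\mu$ has such a certificate exactly when $f>\mu$ on $K_{\mathbb Z}$. Both assertions follow. □

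**Corollary 2.8** (Robust containment). *Let $f$ and $g(\cdot,v)$, $v\in\mathcal V$, be SOS-convex of degree at most $d$, where $\mathcal V$ is any set. Suppose that $\bar K:=\{g(\cdot,v)\le0\ \ \forall v\in\mathcal V\}$ is nonempty and bounded. Then $\bar K_{\mathbb Z}\subset\{f>0\}$ if and only if $f$ has a certificate of degree $N_k$ with respect to finitely many of the $g(\cdot,v)$.*

*Proof.* Sufficiency is as before. For necessity, take a closed ball containing $\bar K$ in its interior. Its boundary, together with its mixed-integer points at which $f\le0$, is a compact set disjoint from $\bar K$. This set is therefore disjoint from a set $K\supset\bar K$ defined by finitely many of the constraints. Being convex, $K$ lies in the ball. Theorem 2.4 now applies under (B). □

## 3 Characterizations of Convex Sets without Integer Points

Let $Q\subset\mathbb R^k$ be nonempty, compact and convex. Denote by $M_r(Q)\subset\mathbb R[z]_{2r+1}$ the cone of finite sums
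$$\sum_\nu p_\nu^2\ell_\nu+\tau,$$
where $p_\nu\in\mathbb R[z]_r$, each $\ell_\nu$ is affine and positive on $Q$, and $\tau\in\mathcal S_{2r}$. Taking $\ell_\nu=1$ shows that this cone contains $\Sigma^2_{2r}[z]$.

**Theorem 3.1** (Integer Positivstellensatz). *Let $k\ge1$, let $Q\subset\mathbb R^k$ be nonempty, compact and convex, and let $r=10k\kappa_k^2$. Then $Q\cap\mathbb Z^k=\emptyset$ if and only if $-1\in M_r(Q)$.*

We need three lemmas. The *width* of a linear function on $Q$ is the difference between its maximum and its minimum there. The first lemma finds a projection for which every residue class modulo $2$ contains a direction of small width.

**Lemma 3.2.** *Let $Q\subset\mathbb R^k$ be a convex body with $Q\cap\mathbb Z^k=\emptyset$. There is a lattice projection $P$, of some rank $j$, such that every class of $\mathbb Z^j/2\mathbb Z^j$ contains a vector $a$ for which $a^TPz$ has width at most $3j\kappa_k^2$ on $Q$.*

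*Proof.* We use three volume inequalities. For a convex body $B\subset\mathbb R^j$ and a subspace $H$ of dimension $i$, Rogers and Shephard [25, 26] proved
$$\operatorname{vol}_j(B-B)\le4^j\operatorname{vol}_j(B),\qquad \operatorname{vol}_i(B\cap H)\operatorname{vol}_{j-i}(B|H^\perp)\le\binom ji\operatorname{vol}_j(B),$$
where $B|H^\perp$ is the orthogonal projection. If $B=-B$, then its polar satisfies $\operatorname{vol}_j(B)\operatorname{vol}_j(B^\circ)\ge\pi^j/j!$, by Kuperberg [18].

Write $\kappa:=\kappa_k$. By (2.1) and the first inequality, there is a lattice projection $P$ for which $B:=P(Q-Q)$ satisfies $\operatorname{vol}_j(B)\le(4\kappa)^j$. Choose one with the least possible rank $j$. We claim that every lattice projection $P':\mathbb R^j\to\mathbb R^i$ satisfies
$$\operatorname{vol}_i(P'B^\circ)\ge\Big(\frac{\pi}{4j\kappa}\Big)^i.\tag{3.1}$$

Write $P'=(I_i\ \ 0)U$ with $U$ unimodular. Put $\tilde B:=U^{-T}B$ and $H:=\mathbb R^i\times\{0\}$. Then $P'B^\circ$ is the polar of $\tilde B\cap H$ in $H$. If $i<j$, then $\tilde B|H^\perp$ is the image of $Q-Q$ under a lattice projection of rank $j-i$. By minimality its volume exceeds $(4\kappa)^{j-i}$. Hence
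$$\operatorname{vol}_i(\tilde B\cap H)\le\binom ji(4\kappa)^i\le\frac{(4j\kappa)^i}{i!}.$$
This also holds when $i=j$. Kuperberg's inequality in dimension $i$ now gives (3.1).

Let $t:=\frac32j\kappa^2$. Since $3\pi/8>1$, every rank $i$ lattice projection of every translate of $tB^\circ$ has volume greater than $\kappa^i$. By (2.1), every translate of $tB^\circ$ meets $\mathbb Z^j$. Given $v\in\mathbb Z^j$, choose $u\in\mathbb Z^j\cap(v/2+tB^\circ)$ and put $a:=v-2u$. Then $a\in2tB^\circ$, which says that $a^TPz$ has width at most $2t$ on $Q$. □

The second lemma is where the saving in degree occurs. The powers $y_1^h,\dots,y_j^h$ generate all forms only from degree $j(h-1)+1$ onwards. Using one direction from each nonzero class modulo $2$ lowers this to $2h-1$.

The proof combines the duality between powers of linear forms and multiple points [12] with the multiplicity Schwartz–Zippel lemma [11]. Over $\mathbb F_2$, that lemma says that the multiplicities of a nonzero polynomial of degree $D$ at the points of $\mathbb F_2^j$ sum to at most $2^{j-1}D$.

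**Lemma 3.3.** *Let $h\ge1$, and let $\mathcal A\subset\mathbb Z^j$ be a set of representatives of the nonzero classes of $\mathbb Z^j/2\mathbb Z^j$. Every real form of degree $2h-1$ in $y\in\mathbb R^j$ can be written as $\sum_{a\in\mathcal A}q_a(y)(a^Ty)^h$, with forms $q_a$ of degree $h-1$.*

*Proof.* The pairing $(F,\phi)\mapsto F(\partial)\phi$ on forms of degree $2h-1$ is nondegenerate. Both this pairing and the subspace of forms that can be so written are defined over $\mathbb Q$. If the subspace is proper, it is annihilated by a nonzero form $\phi$ of degree $2h-1$ whose coefficients are integers with greatest common divisor one.

For $a\in\mathcal A$, we then have $q(\partial)\partial_a^h\phi=0$ for every form $q$ of degree $h-1$. So $\partial_a^h\phi=0$, and Taylor's formula gives
$$\phi(a+\xi)=\sum_{i=0}^{h-1}\frac{1}{i!}(\partial_a^i\phi)(\xi).$$
The $i$th term is homogeneous of degree $2h-1-i\ge h$. Thus $\phi(a+\xi)\in\mathbb Z[\xi]$ has no monomial of degree less than $h$. The same is true for $a=0$.

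The reduction of $\phi$ modulo $2$ is therefore a nonzero polynomial of degree $2h-1$ with multiplicity at least $h$ at every point of $\mathbb F_2^j$. This gives $2^jh\le2^{j-1}(2h-1)$, a contradiction. □

Call a linear functional $L:\mathbb R[z]_{2r+1}\to\mathbb R$ *$(Q,r)$-positive* if $L(1)=1$ and $L\ge0$ on $M_r(Q)$. By continuity, such a functional satisfies $L(p^2\ell)\ge0$ whenever $\deg p\le r$ and $\ell$ is affine and nonnegative on $Q$. We shall use the identity
$$(\beta-\alpha)(t-\alpha)(\beta-t)=(t-\alpha)^2(\beta-t)+(\beta-t)^2(t-\alpha).\tag{3.2}$$
If $t$ is linear, $\alpha<\beta$, and $\alpha\le t\le\beta$ on $Q$, it gives
$$L\big(p^2(t-\alpha)(\beta-t)\big)\ge0\qquad(\deg p\le r-1).\tag{3.3}$$

The bilinear form $L(pq)$ on $\mathbb R[z]_r$ is positive semidefinite. Its kernel is the subspace $\mathcal N:=\{p\in\mathbb R[z]_r:L(p^2)=0\}$. If $|z_i|<\rho$ on $Q$, then (3.3) yields $L(z_i^2p^2)\le\rho^2L(p^2)$ for $\deg p\le r-1$. Applying this repeatedly, we get
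$$p\in\mathcal N,\quad\deg p+\deg q\le r\quad\Longrightarrow\quad pq\in\mathcal N.\tag{3.4}$$

**Lemma 3.4** (Passing to an integer slice). *Write $z=(y,z')$ with $y\in\mathbb R^j$, $1\le j\le k$. Let $L$ be $(Q,r)$-positive, and let $h\ge2$ be an integer with $2h\le r$. Suppose that every nonzero class of $\mathbb Z^j/2\mathbb Z^j$ contains a vector $a$ for which $a^Ty$ has width at most $h-2$ on $Q$. Then there is $c\in\mathbb Z^j$ such that $Q$ meets $\{y=c\}$ and, if $j<k$, the slice $Q':=\{z':(c,z')\in Q\}$ admits a $(Q',r-2h)$-positive functional.*

*Proof.* Let $\mathcal A$ consist of one such vector from each nonzero class.

*Step 1: a relation for each direction.* Fix $a\in\mathcal A$. Put $t:=a^Ty$, $\alpha:=\lfloor\min_Qt\rfloor$ and $\beta:=\alpha+h-1$, so that $\alpha\le t\le\beta$ on $Q$. Define
$$\Pi_a:=\prod_{b=\alpha}^{\beta}(t-b),\qquad s_b:=(t-b)(t-b-1),\qquad\omega:=(t-\alpha)(\beta-t).$$
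Since $1/s_b=1/(t-b-1)-1/(t-b)$, telescoping gives $\sum_{b=\alpha}^{\beta-1}1/s_b=-(\beta-\alpha)/\omega$. Hence, for every $\gamma\in\mathbb R$,
$$\sum_{b=\alpha}^{\beta-1}\Big(\frac{(t-\gamma)\Pi_a}{s_b}\Big)^2s_b+(\beta-\alpha)\Big(\frac{(t-\gamma)\Pi_a}{\omega}\Big)^2\omega=0.$$
The expressions being squared are polynomials of degree $h-1\le r-1$. The terms with $s_b$ lie in $\mathcal S_{2r}$, and (3.3) applies to the last term. So $L$ is nonnegative on every term, and therefore vanishes on every term.

In particular, $L\big((t-\gamma)^2\Pi_a^2/s_\alpha\big)=0$ for all $\gamma$. The quadratic $s_\alpha$ is a linear combination of the polynomials $(t-\gamma)^2$. Hence $L(\Pi_a^2)=0$, that is, $\Pi_a\in\mathcal N$.

*Step 2: a common eigenvector.* The leading form of $\Pi_a$ is $(a^Ty)^h$. By Lemma 3.3, every form of degree $2h-1$ in $y$ differs from some $\sum_aq_a\Pi_a$ by a polynomial in $y$ of lower degree. By (3.4), this sum lies in $\mathcal N$. Thus $\mathbb R[y]_{2h-1}$ and $\mathbb R[y]_{2h-2}$ have the same image $H$ in the Euclidean space $\mathbb R[z]_r/\mathcal N$. Also $H\ne0$, because $L(1)=1$.

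We now argue as for flat moment matrices [9]. For $q\in\mathbb R[y]_{2h-1}$, put $Y_i[q]:=[y_iq]$. This is well defined by (3.4), since $2h\le r$. Choosing a representative $q$ of degree at most $2h-2$ shows that $Y_i$ maps $H$ into $H$ and that $Y_iY_l[q]=[y_iy_lq]$.

So $Y_1,\dots,Y_j$ are commuting symmetric operators, and they have a common unit eigenvector. That is, there are $p\in\mathbb R[y]_{2h-2}$ and $c\in\mathbb R^j$ with
$$L(p^2)=1,\qquad(y_i-c_i)p\in\mathcal N\quad(i=1,\dots,j).\tag{3.5}$$
For $b:=\lfloor c_i\rfloor$, positivity on $\mathcal S_{2r}$ gives
$$0\le L\big(p^2(y_i-b)(y_i-b-1)\big)=(c_i-b)(c_i-b-1).$$
Hence $c\in\mathbb Z^j$.

*Step 3: restriction to the slice.* Let $r':=r-2h$, and define $L'(q):=L(p^2q)$ on $\mathbb R[z']_{2r'+1}$. Then $L'(1)=1$. Every split polynomial in $z'$ is one in $z$, so $L'$ is nonnegative on the cone $\mathcal S_{2r'}$ in the variables $z'$.

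Let $q\in\mathbb R[z']_{r'}$ and $u:=pq$, so that $\deg u\le r-2$. If $L(u^2)=0$, then $L(u^2\ell)=0$ for every affine $\ell$, by the Cauchy–Schwarz inequality. Otherwise, put $\bar z:=L(u^2z)/L(u^2)$. Then $L(u^2\ell)=L(u^2)\ell(\bar z)$ for every affine $\ell$. So $\bar z$ satisfies every affine inequality valid on $Q$, and hence $\bar z\in Q$. By (3.4) and (3.5), $(y_i-c_i)u\in\mathcal N$, so the $y$-part of $\bar z$ is $c$.

Taking $q=1$ shows that $Q$ meets $\{y=c\}$. In both cases above, $L'(q^2\ell)\ge0$ for every affine $\ell(z')$ that is positive on $Q'$. Thus $L'$ is $(Q',r')$-positive. □

*Proof of Theorem 3.1.* Elements of $M_r(Q)$ are nonnegative on $Q\cap\mathbb Z^k$. So $-1\in M_r(Q)$ implies that this set is empty.

Conversely, let $Q\cap\mathbb Z^k=\emptyset$. We first show, by induction on $k$, that no $(Q,r)$-positive functional exists when $r\ge10k\kappa_k^2$.

Suppose that $L$ is one. It remains positive if $Q$ is enlarged, and a small closed neighbourhood of $Q$ still misses $\mathbb Z^k$. So we may assume that $Q$ is a convex body. Take $P$ and $j$ from Lemma 3.2. Unimodular changes of variables preserve degrees, integer points and split polynomials, so we may also assume that $z=(y,z')$ and $Pz=y$.

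Put $h:=5j\kappa_k^2$. Then $3j\kappa_k^2\le h-2$ and $2h\le r$, so Lemma 3.4 applies. If $j=k$, it gives an integer point of $Q$, a contradiction. This covers the base case $k=1$. If $j<k$, it gives a slice $Q'\subset\mathbb R^{k-j}$ without integer points and a $(Q',r-2h)$-positive functional. Since
$$r-2h\ge10(k-j)\kappa_k^2\ge10(k-j)\kappa_{k-j}^2,$$
this contradicts the induction hypothesis.

Next we show that $1$ is an interior point of $M:=M_r(Q)$ in $\mathbb R[z]_{2r+1}$. It suffices to show that the subspace
$$V:=\{q:\ \gamma\pm q\in M\text{ for some }\gamma>0\}$$
is all of $\mathbb R[z]_{2r+1}$. Choose $\rho$ with $|z_i|<\rho$ on $Q$ for all $i$. By (3.2), $p^2(\rho^2-z_i^2)\in M$ when $\deg p\le r-1$. Induction on the degree gives $\rho^{2\deg u}-u^2\in M$ for every monomial $u$ of degree at most $r$. For two such monomials, $(u\pm v)^2\in M$, and so $uv\in V$. Hence $\mathbb R[z]_{2r}\subset V$. Finally, $p^2(\rho\pm z_i)\in M$ for $\deg p\le r$, so $z_ip^2\in V$. These polynomials, together with $\mathbb R[z]_{2r}$, span $\mathbb R[z]_{2r+1}$.

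If $-1\notin M$, then separation in finite dimensions gives a nonzero functional $L\ge0$ on $M$. Since $1$ is interior, $L(1)>0$. Then $L/L(1)$ is $(Q,r)$-positive, which we have excluded. □

## 4 Sharpness of the Characterizations

In this section $n=0$. When we write $K=\mathbb R^k$, the only constraint is $g_1=0$. A certificate of degree $N$ then says that $\lambda_0f-\tau-1$ is a sum of squares, with $\lambda_0\in\Sigma_N^2[z]$ and $\tau\in\mathcal S_N$.

**Lemma 4.1.** *Let $K=\mathbb R^k$, let $A$ be an invertible matrix, and let $f$ be a positive multiple of $\|A^{-1}(z-c)\|^2-2(N+k)$. Every certificate of degree $N$ for $f$ uses a split direction $a$ with $\|A^Ta\|^2<(N+1)/2$.*

*Proof.* Let $y$ be a standard Gaussian vector in $\mathbb R^k$, with density $\varphi$. Let $\deg p\le N/2$ and put $\psi:=p\sqrt\varphi$. Then $\psi$ is a combination of Hermite functions with multi-indices $|\alpha|\le N/2$. These are orthogonal eigenfunctions of $-\partial_i^2+y_i^2/4$, with eigenvalues $\alpha_i+\frac12$. Therefore
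$$\mathbb E\big[p^2\|y\|^2\big]\le2(N+k)\,\mathbb E[p^2],\qquad\|\partial_1\psi\|_2^2\le\tfrac{N+1}2\|\psi\|_2^2.\tag{4.1}$$

Integration by parts gives $\|\psi\|_2^2=-2\int(y_1-t)\psi\,\partial_1\psi$ for every $t\in\mathbb R$. By the Cauchy–Schwarz inequality and rotation invariance, we obtain the uncertainty inequality
$$\mathbb E\big[p^2(v^Ty-t)^2\big]\ge\frac{\|v\|^2}{2(N+1)}\,\mathbb E[p^2]\qquad(v\in\mathbb R^k,\ t\in\mathbb R).\tag{4.2}$$

Substitute $z=c+Ay$ in a certificate. By (4.1), $\mathbb E[\lambda_0f]\le0$. Suppose that every direction used satisfies $\|A^Ta\|^2\ge(N+1)/2$. Since $s_{a,b}=(a^Tz-b-\frac12)^2-\frac14$, inequality (4.2) gives $\mathbb E[\tau]\ge0$. The sum of squares $\lambda_0f-\tau-1$ then has negative expectation, which is impossible. □

Part (a) below adapts the cropped cube, a known hard example for $0/1$ hierarchies (see [8]). Part (b) shows that linear degree is needed even with no constraints.

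**Theorem 4.2** (Lower bounds). *In each of the following cases there are SOS-convex data, with $\emptyset\ne K_{\mathbb Z}\subset\{f>0\}$, that have the stated property.*

(a) *For every $k\ge1$: the data are rational and affine, and every certificate has degree $N\ge2k$.*

(b) *For every $k\ge2$: $K=\mathbb R^k$, $f$ is a rational strictly convex quadratic, and every certificate has degree $N>k/325-1$.*

(c) *For $k=2$, every $N$ and every finite set $\mathcal D\subset\mathbb Z^2\setminus\{0\}$: $K=\mathbb R^2$, $f$ is a rational strictly convex quadratic, and no certificate of degree $N$ uses only directions in $\mathcal D$.*

(d) *For $k=2$: $K$ is a half-plane, $f$ is a real convex quadratic, and there is no certificate of any degree.*

*Proof.* (a) For $v\in\{0,1\}^k$, let
$$\ell_v(z):=\sum_{v_i=0}z_i+\sum_{v_i=1}(1-z_i),\qquad g_v:=2^{-k}-\ell_v.$$
Take $f:=g_0$ and $K:=\{g_v\le0,\ v\ne0\}$, which contains $0$. Given $z\in\mathbb Z^k$, set $v_i=0$ if $z_i\le0$ and $v_i=1$ otherwise. Then $g_v(z)>0$. Hence $K_{\mathbb Z}\subset\{f>0\}$.

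If $\deg p<k$, then $\sum_u(-1)^{u_1+\dots+u_k}p(u)=0$, where $u$ runs over $\{0,1\}^k$. By the Cauchy–Schwarz inequality, $p(v)^2\le(2^k-1)\sum_{u\ne v}p(u)^2$. Therefore
$$2^{-k}\sum_up(u)^2\le\sum_{u\ne v}p(u)^2\le\sum_up(u)^2\ell_v(u).$$
So if $N<2k$, the values of $\sum_v\lambda_vg_v$ on $\{0,1\}^k$ have a nonpositive sum. A certificate would make each of them at least $1$.

(b) The closed ball $E$ of radius $\sqrt{k/18}$ about the origin has volume at most $(2\pi e/18)^{k/2}<1$. By the Minkowski–Hlawka theorem [7], some lattice of determinant one has no nonzero point in $E$. So there is $G\in SL_k(\mathbb R)$ with $\|G^Ta\|^2>k/18$ for all $a\in\mathbb Z^k\setminus\{0\}$. This is an open condition, so we may take $G$ rational.

The set $\mathbb Z^k+GE$ is closed, and it is not all of $\mathbb R^k$ because $\operatorname{vol}(GE)<1$. Choose a rational point $c$ outside it. Then
$$f(z):=\|G^{-1}(z-c)\|^2-k/18$$
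is positive on $\mathbb Z^k$. Given a certificate of degree $N$, apply Lemma 4.1 with $A=\theta G$ and $\theta^2=k/(36(N+k))$. It gives $k^2<324(N+1)(N+k)$. If $N+1\le k/325$, the right side is at most $(324\cdot326/325^2)k^2<k^2$, a contradiction.

(c) Choose a unimodular matrix $U$ whose first row is parallel to no vector of $\mathcal D$, and put $u:=Uz$. For rational $\epsilon>0$, the polynomial
$$f:=9(u_1-\tfrac12)^2+\epsilon^2u_2^2-1$$
is positive on $\mathbb Z^2$. Lemma 4.1 applies with $A=\theta U^{-1}\operatorname{diag}(1/3,1/\epsilon)$ and $\theta^{-2}=2(N+2)$. For $a\in\mathcal D$, the coefficient of $u_2$ in $a^Tz$ is nonzero, so $\|A^Ta\|\to\infty$ as $\epsilon\to0$. A sufficiently small $\epsilon$ proves the assertion.

(d) Let $\xi$ be a Liouville number. Take $g_1:=1-z_1$ and $f:=(z_2-\xi z_1)^2$. Since $\xi$ is irrational, $f>0$ on $K_{\mathbb Z}$. A certificate of degree $N$ gives $\lambda_0f\ge1$ on $K_{\mathbb Z}$. Hence, for some $\gamma>0$, we have $|z_2-\xi z_1|\ge\gamma z_1^{-N/2}$ for all integers $z_1\ge1$ and $z_2$. This contradicts the Liouville property. □

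Consequently, the least degree that can replace $N_k$ in Theorem 2.4 lies between $2k$ and $20k\kappa_k^2=O(k\log^2k)$.
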